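# A Note on Finding Stable States of Symmetric Connectionist Networks in Expected Time O*(1.342ⁿ)

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Every symmetric connectionist network has a stable state, but finding one can be slow when the weights are large. For networks on $n$ nodes with unrestricted connections and integer weights, the best bound we know in the literature is $O^*(2^{n/2})$, where $O^*$ hides factors polynomial in the input length. It comes from a randomized method of Aldous (1983), and it is optimal up to such factors for algorithms that only evaluate the energy. We lower the exponent, with two results.

1. If global energy minima of all such networks can be found in randomized time $O^*(c^n)$, for a rational constant $1\le c\le 2$, then a stable state can be found in expected time $O^*((2c)^{n/4})$.

2. With no unproved hypothesis, a stable state can be found in expected time $O^*(1.342^n)=O^*(2^{0.425n})$. The algorithm is randomized, never errs, and uses exponential space.

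Equivalently, these bounds hold for finding a locally maximum cut of a graph with arbitrary integer weights. They also hold when single-node updates are replaced by any deterministic polynomial time improvement rule.

## 1. Introduction

A symmetric network computes by lowering an energy function until no single node can lower it further [Ho]. Banerjee and Kasif [BK] asked how much time is needed to find such a state, whether by running the network or by any other algorithm. They showed that sequential updating always terminates, and that it takes polynomial time when the weights are polynomially bounded (their Propositions 1 and 2). They also showed that finding a global minimum is NP-hard. For large weights, their only weight-independent estimate of the time to reach a local minimum was of order $2^n$.

Randomization gives a better bound. Aldous [Al] draws about $2^{n/2}$ random states and descends from the best of them. On average only about $2^{n/2}$ states have lower energy than this starting point, so the descent is no longer than that. The method treats the energy as a black box, and in that model it is optimal up to polynomial factors [Al], [Aa], [Zh]. We know of no earlier algorithm that uses the quadratic form of the energy to obtain a smaller exponent on all networks.

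In this note we reduce the base from $\sqrt2=1.414\ldots$ to $1.342$ (Proposition 11). The algorithm has three ingredients.

1. The starting point is found by tying the nodes together in random pairs and minimizing exactly over the resulting network of $n/2$ nodes. One such minimization accounts for $2^{n/2}$ states.

2. These states are correlated, and they may miss the low-energy states when the latter are clustered. The descent therefore tries one random jump after every ordinary step. We prove that the clustering which defeats the pairing makes these jumps effective.

3. The exact minimization uses a subroutine that is much faster than exhaustive search, even for very large weights.

The contribution of the note is the reduction formed by the first two ingredients (Proposition 5) and the resulting bound for stable states. The third ingredient is auxiliary, and we prove it in full to keep the note self-contained. We do not obtain the subexponential algorithm asked for in [BK].

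## 2. Connectionist Networks and Local Search

Several questions of [BK] have since been answered. Steepest descent can take exponential time [HL]. Finding a stable state is PLS-complete [SY], even at maximum degree five [ET]. At degree four there are starting states from which every descent is exponentially long [MT]. Better bounds are known for cubic graphs [Po] and for randomly perturbed weights [ABPW], [CGVYZ]. Recent preprints also point to subexponential time for networks with $O(n)$ edges (see the discussion in [QS]). These upper bounds do not cover dense networks with worst-case weights.

A global minimum is also a local one, but published algorithms for it are much slower than $2^{n/2}$. Williams [Wi] takes time $2^{\omega n/3+o(n)}$ for small weights, where the matrix multiplication exponent $\omega$ is at most $9/4$ [Op]. For arbitrary weights his reduction leads to a $(\min,+)$-product of matrices of order about $2^{n/3}$. Alman and Vassilevska Williams [AV, Theorem 2] compute such a product of order $m$ in expected time $O(m^{2.998})$, counting additions, subtractions and comparisons of reals at unit cost. In that cost model, our reduction combined with their theorem already gives an exponent slightly below $1/2$.

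Several familiar ideas enter the proofs. The plan of sampling first and descending afterwards is Aldous's. Random pairing is a very sparse form of parity hashing [VV]. Random jumps of varying radius are used in variable neighborhood search [MH], and our count of the steps is an additive drift argument [HY]. The subroutine uses the duplicate-variable identity of statistical mechanics [Gi], which is closely related to the cluster moves of [Hou]. It also follows the representation technique of [HJ], in which a solution is given many representations and only a small fraction of them is searched.

## 3. The Hopfield model

We use the notation of [BK]. A network has node set $V=\{1,\dots,n\}$ and a symmetric integer matrix $W=(w_{ij})$ with zero diagonal. A *state* is a vector $x\in\{+1,-1\}^n$, and its cost, or energy, is

$$J(x)=x^TWx .$$

Weights are written in binary and may have either sign. Thus $O^*$ hides a polynomial in $n$ and in the number of bits of the largest weight. Algorithms run on a random access machine supplied with random bits. All probabilities refer to those bits, and the network is arbitrary.

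### 3.1. Statement of the Problem

1. **Local Minimum**

   **Input:** The matrix $W$.

   **Output:** A state $x$ such that $J(x)\le J(y)$ for every $y$ at Hamming distance one from $x$.

2. **Global Minimum**

   **Input:** The matrix $W$.

   **Output:** A state of cost $J^*=\min_y J(y)$.

Local minima are also called *stable states*. As explained in [BK, Section 7], the two problems are the local and global versions of weighted MAX CUT.

### 3.2. Improvement Rules

An *improvement rule* is a deterministic procedure which, given $W$ and $x$, either declares $x$ *final* or returns a state $\mathrm{next}(x)$ with

$$J(\mathrm{next}(x))<J(x).$$

Unless we say otherwise, it runs in polynomial time. The basic example flips the first node whose flip lowers $J$. Its final states are exactly the local minima.

In Sections 4 and 5 we assume that $n$ is even. If it is not, we add an isolated node, which the rule ignores.

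## 4. Graph-Theoretic Reduction

### 4.1. Paired Networks

Let $M$ be a partition of $V$ into $n/2$ pairs, which need not be edges of the network, and let $z$ be a state. Define

$$B(M,z)=\{x : x_ix_j=z_iz_j \text{ for all } \{i,j\}\in M\}.$$

The members of this set are obtained by choosing one sign $y_e$ for each pair $e\in M$ and putting $x_i=z_iy_e$ for $i\in e$. Under this substitution $J(x)$ equals a constant plus $y^TW'y$, where $W'$ has zero diagonal and

$$w'_{ef}=\sum_{i\in e}\sum_{j\in f}w_{ij}z_iz_j\qquad(e\ne f).$$

We call $W'$ the *paired network*. Minimizing $J$ over $B(M,z)$ is thus a Global Minimum problem on $n/2$ nodes, with weights at most two bits longer.

Now choose $M$ and $z$ independently and uniformly, and write $B=B(M,z)$. For states $x,y$ at Hamming distance $d\ge1$, let $r(x,y)$ be the probability that the set of nodes on which they differ is a union of pairs of $M$.

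A *random jump* from $x$ chooses $d$ uniformly from $\{1,\dots,n\}$ and flips a uniformly chosen set of $d$ nodes. It reaches a given state $y$ at distance $d$ with probability

$$p(x,y)=\frac{1}{n\binom nd}.$$

**Proposition 1:** For distinct states $x$ and $y$,

$$\Pr[x\in B]=2^{-n/2},\qquad \Pr[x,y\in B]=2^{-n/2}\,r(x,y),\qquad r(x,y)^2\le n\,p(x,y).$$

*Proof.* Given $M$, the $n/2$ products $z_iz_j$ are independent uniform signs. Hence $x\in B$ with probability $2^{-n/2}$, whatever $M$ is. When $x\in B$, the state $y$ belongs to $B$ exactly if the two states differ on a union of pairs. This gives both equalities.

If $d$ is odd then $r(x,y)=0$. If $d$ is even, every $M$ has $\binom{n/2}{d/2}$ unions of pairs of size $d$. By symmetry,

$$r(x,y)=\binom{n/2}{d/2}\Big/\binom nd .$$

Vandermonde's identity gives $\binom{n/2}{d/2}^2\le\binom nd$. Therefore $r(x,y)^2\le 1/\binom nd=n\,p(x,y)$. ∎

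### 4.2. Markers

Aldous measures progress by counting all states of lower cost. We shall count only a well-separated subset of them. This subset appears only in the analysis and is never computed.

Fix a total order $\prec$ on the states in which $J(x)<J(y)$ implies $x\prec y$. Go through the states in this order, and declare $x$ a *marker* if

$$\sum_{v\prec x,\ v\text{ a marker}} r(x,v)\le 1. \tag{1}$$

Let $v_1\prec v_2\prec\cdots$ be the markers, and let $\Phi(x)$ be the number of markers $v\preceq x$.

We first show that the pairing is likely to catch an early marker.

**Proposition 2:** If there are at least $R\ge1$ markers, then $B$ contains one of $v_1,\dots,v_R$ with probability at least $R\,2^{-n/2}/3$.

*Proof.* Let $X$ count the markers among $v_1,\dots,v_R$ that lie in $B$, and let $\mu=E[X]=R\,2^{-n/2}$. By Proposition 1 and (1),

$$E[X^2]=\mu+2\cdot2^{-n/2}\sum_{i=1}^R\sum_{j<i}r(v_i,v_j)\le 3\mu .$$

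By the Cauchy–Schwarz inequality, $\Pr[X>0]\ge \mu^2/E[X^2]\ge\mu/3$. ∎

We next show that from any state that is not a marker, a random jump passes markers at a useful rate.

**Proposition 3:** If $x$ is not a marker and $k=\Phi(x)$, then

$$\sum_{j=1}^{k} j\;p(x,v_{k+1-j})\ \ge\ \frac1{n(n+1)} .$$

*Proof.* The markers preceding $x$ are $v_1,\dots,v_k$. Put $r_j=r(x,v_{k+1-j})$. Since $x$ fails (1), we have $\sum_j r_j>1$. Since $k\le2^n$, we have $\sum_{j\le k}1/j\le n+1$. The Cauchy–Schwarz inequality and Proposition 1 give

$$1<\Big(\sum_{j=1}^k r_j\Big)^2\le\Big(\sum_{j=1}^k\frac1j\Big)\Big(\sum_{j=1}^k j\,r_j^2\Big)\le (n+1)\,n\sum_{j=1}^k j\;p(x,v_{k+1-j}).\qquad ∎$$

## 5. The Local Minimum Algorithm

Let $\mathcal A$ be an algorithm that returns a state of any network given to it, and returns a global minimum with probability at least $1/2$. We call such an algorithm a *global solver*.

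### 5.1. Algorithm 1

**Input:** The matrix $W$ and a positive integer $t$.

**Output:** A final state of the improvement rule.

**Method:** The solver is applied to $t$ random paired networks. From the best answer, the algorithm alternates improvement steps with random jumps, keeping a jump only if it lowers the cost. The details are in *Figure 1*.

```
begin
    repeat t times, independently
        choose M and z uniformly at random
        run A on the paired network
        record the corresponding state of B(M, z)
    u ← a recorded state of least cost
    while u is not final do
        x ← next(u)
        y ← the result of a random jump from x
        if J(y) < J(x) then u ← y else u ← x
    return u
end
```

*Figure 1. Algorithm 1*

**Proposition 4:** Algorithm 1 always returns a final state. The expected number of passes through its while loop is at most $6n(n+1)\,2^{n/2}/t$.

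*Proof.* Every pass strictly lowers $J(u)$, so the loop ends, and it can end only at a final state.

Let $I$ be the number of passes, and let $x^{(0)},\dots,x^{(I-1)}$ be the successive values of $x$. Put $\Phi_i=\Phi(x^{(i)})$ for $i<I$, and $\Phi_i=0$ for $i\ge I$.

*The starting point.* Suppose there are at least $R$ markers. If $\Phi_0\ge R$, then $v_R\preceq x^{(0)}$. Every recorded state then has cost greater than $J(x^{(0)})\ge J(v_R)$. But by Proposition 2 and the guarantee on $\mathcal A$, each of the $t$ rounds records a state of cost at most $J(v_R)$ with probability at least $R\,2^{-n/2}/6$. Hence

$$\Pr[\Phi_0\ge R]\le \exp\!\big(-tR\,2^{-n/2}/6\big).$$

If there are fewer than $R$ markers, this probability is zero. Summing over $R\ge1$ and using $\sum_{R\ge1}e^{-aR}\le1/a$, we obtain

$$E[\Phi_0]\le 6\cdot2^{n/2}/t. \tag{2}$$

*The descent.* Condition on the execution up to the moment when $x^{(i)}$ is computed. Let $k=\Phi_i$, and let $y$ be the result of the jump that follows. Either the loop ends after this pass and $\Phi_{i+1}=0$, or

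$$J(x^{(i+1)})<\min\{J(x^{(i)}),J(y)\},$$

so that $x^{(i+1)}$ strictly precedes both $x^{(i)}$ and $y$. In either event $\Phi_{i+1}\le k$, and the following hold.

- If $x^{(i)}$ is a marker, then it is $v_k$, and $\Phi_{i+1}\le k-1$.
- If $x^{(i)}$ is not a marker and $y=v_{k+1-j}$ with $1\le j\le k$, then $\Phi_{i+1}\le k-j$.

Using Proposition 3 in the second case, the conditional expectation of $\Phi_i-\Phi_{i+1}$ is at least $1/(n(n+1))$. Therefore

$$E[\Phi_i]-E[\Phi_{i+1}]\ge\frac{\Pr[I>i]}{n(n+1)} .$$

Summing over $i\ge0$ gives $E[I]\le n(n+1)E[\Phi_0]$, and (2) completes the proof. ∎

**Proposition 5:** Let $1\le c\le2$ be a rational constant. If there is a global solver with running time $O^*(c^n)$, then a final state of any polynomial time improvement rule can be found, without error, in expected time $O^*((2c)^{n/4})$.

*Proof.* By Proposition 4, Algorithm 1 takes expected time $O^*(t\,c^{n/2}+2^{n/2}/t)$. Take $t=\lceil(2/c)^{n/4}\rceil$. ∎

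For $c=2$ this is Aldous's bound, and every $c<2$ improves it. We next supply a solver with $c<1.6214$.

## 6. The Global Minimum Subroutine

### 6.1. Slack and Weighted Counts

The *slack* of a state is the nonnegative integer $s(x)=J(x)-J^*$. For $\beta\ge0$ put

$$Z(\beta)=\sum_x 2^{-\beta s(x)} .$$

This function is nonincreasing and lies between $1$ and $2^n$.

For $S\subseteq V$, the symbols $J_S$, $J_S^*$, $s_S$ and $Z_S$ refer to the subnetwork induced by $S$. The empty network has one state, of cost zero. We write $x_S$ for the restriction of $x$ to $S$, and $x^S$ for $x$ with the nodes of $S$ flipped.

Let $T=V-S$. The terms of $J$ that join $S$ to $T$ have opposite signs at $x$ and $x^S$. Hence

$$J(x)+J(x^S)=2J_S(x_S)+2J_T(x_T).$$

With $m(S)=J_S^*+J_T^*$, this becomes

$$s(x)+s(x^S)=2\big(m(S)-J^*\big)+2s_S(x_S)+2s_T(x_T). \tag{3}$$

Taking $x_S$ and $x_T$ to be global minima of the two subnetworks shows that $m(S)\ge J^*$.

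We also need a short list of values of $\beta$. For $n\ge1$, let $H=1+2\sum_{i,j}|w_{ij}|$, which exceeds every slack. The *grid* consists of the numbers

$$\beta_j=(1+1/n)^j/H,\qquad 0\le j\le h,$$

where $h$ is the least index with $\beta_h\ge n$. It has polynomially many members, each a rational of polynomial length.

**Proposition 6:**

(a) If $\beta\le\beta_0$, then $Z(\beta)\ge2^{n-1}$.

(b) For $j<h$ we have $Z(\beta_j)\le2Z(\beta_{j+1})$.

(c) For $\beta>0$, at least $Z(\beta)-1$ states have slack at most $n/\beta$.

(d) There are at least $Z(\beta_h)-1$ global minima.

*Proof.* In (a), every term of $Z$ is at least $1/2$. For (b), Jensen's inequality and $Z\ge1$ give

$$2^{-n}Z(\beta_{j+1})\ge\big(2^{-n}Z(\beta_j)\big)^{1+1/n}\ge\tfrac12\cdot 2^{-n}Z(\beta_j).$$

In (c), the states of slack greater than $n/\beta$ contribute at most $1$ to $Z(\beta)$ in total, and each other state contributes at most $1$. The same argument proves (d), because a nonzero slack is at least $1$ and $\beta_h\ge n$. ∎

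### 6.2. The Inductive Statement

We construct two procedures together: MIN, which finds a global minimum, and LIST, which produces a random set of states biased towards low cost. Both have a reliability parameter $\ell$. In this section hidden polynomials may also depend on $\ell$ and on the lengths of the rational parameters. We write $a\asymp b$ if $a=O^*(b)$ and $b=O^*(a)$.

Two kinds of step can give a wrong answer: a call of MIN, and a statistical estimate made in Algorithm 4. We call these steps *fallible*. We analyze a *supervised* execution, in which a wrong answer to a fallible step is replaced at once, and at no cost, by a correct one. The real execution agrees with the supervised one up to the first correction. Proposition 10 will remove the supervision.

Call a constant $c$ *attainable* if there are procedures with the following properties under supervision.

1. $\mathrm{MIN}(W)$ returns a global minimum in worst-case time $O^*(c^n)$.

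2. For rational $\beta\ge0$, $\mathrm{LIST}(W,\beta)$ runs in expected time $O^*(c^n+Z(\beta))$. It returns a set $L$ such that, uniformly over all states $x$,
$$\Pr[x\in L]\asymp2^{-\beta s(x)} .$$

3. Every fallible step, including a call of MIN itself, needs correction with probability at most $2^{-\ell}$, conditional on the execution before that step.

Property 2 implies $E|L|=O^*(Z(\beta))$.

The constant $2$ is attainable by exhaustive search, with LIST keeping each state with probability $2^{-\lceil\beta s(x)\rceil}$. An event of probability $2^{-k}$ takes an expected constant number of coin tosses, however large $k$ is, since tossing can stop at the first head.

Suppose now that $c\in[1,2]$ is attainable, and call its procedures the *old* MIN and LIST. We shall show that

$$c'=\sqrt{1+c}$$

is attainable. Let $N$ be an integer with $(c')^n\le N\le2(c')^n$. Then $(1+c)^n\le N^2$ and $2^n/N\le N$. Since $c'\le\sqrt3$, we may assume that $N\ge2$ and $3N\le2^{n-1}$. The finitely many remaining values of $n$ are handled exhaustively.

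### 6.3. Algorithm 2

**Input:** The matrix $W$, rationals $\beta\ge0$ and $\theta$, and a positive integer $q$.

**Output:** A set of states.

**Method:** Perform $q$ independent trials as follows, and return the union of their outputs.

1. Choose $S\subseteq V$ uniformly and put $T=V-S$. Compute $m(S)$ by two calls of the old MIN.

2. Continue with probability $\min\{1,\,2^{-\lceil2\beta(m(S)-\theta)\rceil}\}$. Otherwise end the trial with no output.

3. Run the old LIST independently on $S$ and on $T$, with parameter $2\beta$, obtaining $L_S$ and $L_T$. Output every state in $L_S\times L_T$.

**Proposition 7:** Suppose that $\theta\le J^*$, that $\beta(J^*-\theta)\le1$, and that $q$ is within a constant factor of $2^n/Z(\beta)$. Then Algorithm 2 returns each state $x$ with probability $\asymp2^{-\beta s(x)}$, and its expected running time is

$$O^*\big(N^2/Z(\beta)+Z(\beta)\big).$$

*Proof.* Consider one trial, and condition on $S$. The probability of continuing in Step 2 is within a factor of $8$ of

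$$\kappa_S=2^{-2\beta(m(S)-J^*)} .$$

The two lists are independent. By Property 2 and (3), the probability that the trial outputs $x$ is therefore

$$\asymp\ \kappa_S\,2^{-2\beta s_S(x_S)}\,2^{-2\beta s_T(x_T)}=2^{-\beta s(x)}\,2^{-\beta s(x^S)}. \tag{4}$$

As $S$ ranges over the subsets of $V$, the state $x^S$ takes every value once. So the unconditional probability for one trial is

$$\pi_x\asymp2^{-n}Z(\beta)\,2^{-\beta s(x)} .$$

The probability that some trial outputs $x$ lies between $\frac12\min\{1,q\pi_x\}$ and $q\pi_x$. Since $q\pi_x\asymp2^{-\beta s(x)}\le1$, the first assertion follows.

For the running time, condition on $S$ again. Step 1 costs $O^*(c^{|S|}+c^{|T|})$. If Step 3 is reached, its expected cost is

$$O^*\big(c^{|S|}+c^{|T|}+Z_S(2\beta)Z_T(2\beta)\big).$$

Here we use the independence of the lists and the inequalities $Z_S,Z_T\ge1$. The averages over $S$ of $c^{|S|}$ and of $c^{|T|}$ both equal $2^{-n}(1+c)^n$. Summing the equality in (4) over $x$ and averaging over $S$ gives

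$$E_S\big[\kappa_S Z_S(2\beta)Z_T(2\beta)\big]=2^{-n}Z(\beta)^2 .$$

Thus one trial takes expected time $O^*\big(2^{-n}(N^2+Z(\beta)^2)\big)$. Duplicates are removed with a search tree, at polynomial cost per output. Multiplying by $q$ proves the second assertion. ∎

### 6.4. Algorithm 3

This is the new MIN. Since $J^*$ is unknown, it tries polynomially many choices of $\beta$ and $\theta$.

**Input:** The matrix $W$.

**Output:** A state, which is a global minimum with high probability.

**Method:** Repeat the following round independently, polynomially many times, and return the best state seen.

1. Draw $q=\lceil2^n/N\rceil$ uniform states, and let $u$ be one of least cost.

2. For every $\beta$ in the grid and every $i\in\{0,\dots,n\}$, run Algorithm 2 with $\beta$, $\theta=J(u)-i/\beta$ and $q$. Abort any run that exceeds $QN$ steps, where $Q$ is a polynomial fixed in the proof below.

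**Proposition 8:** The polynomials can be chosen so that Algorithm 3 runs in worst-case time $O^*(N)$ and, when its inner calls are supervised, misses the global minimum with probability at most $2^{-\ell}$.

*Proof.* The time bound follows from the cutoff and from $2^n/N\le N$. It remains to show that one round succeeds with inverse polynomial probability. Observe that Step 1 hits any fixed set of at least $N/2$ states with probability at least $1-e^{-1/2}>1/3$.

If $Z(\beta_h)\ge N$, then Proposition 6(d) gives at least $N-1\ge N/2$ global minima, and Step 1 finds one with probability greater than $1/3$.

Otherwise, Proposition 6(a) and (b) give a grid value $\beta$ with $N\le Z(\beta)<2N$. By Proposition 6(c), we have $s(u)\le n/\beta$ with probability greater than $1/3$. Condition on such a $u$. The choice $i=\lceil\beta s(u)\rceil$ lies in $\{0,\dots,n\}$ and satisfies

$$0\le\beta(J^*-\theta)=i-\beta s(u)<1 .$$

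Proposition 7 therefore applies. Without the cutoff, this run would return a fixed global minimum with probability at least $1/Q_1$, in expected time at most $Q_2N$, for fixed polynomials $Q_1,Q_2\ge1$.

Put $Q=2Q_1Q_2$. By Markov's inequality the run is aborted with probability at most $1/(2Q_1)$. Hence in both cases a round succeeds with probability at least $1/(6Q_1)$, and $\lceil6Q_1\ell\rceil$ rounds suffice. ∎

### 6.5. Algorithm 4

This is the new LIST. Algorithm 2 is too slow when $Z(\beta)$ is much smaller than $N$. In that case we run it with a smaller parameter and thin the result.

We first explain how to estimate $Z(\gamma)$ when $J^*$ is known. Draw $K=\lceil C\ell\,2^n/N\rceil$ independent uniform states, where $C$ is a large constant, and accept each drawn state $x$ with probability $2^{-\lfloor\gamma s(x)\rfloor}$. Let $\widehat Z(\gamma)$ be $2^n$ times the accepted fraction. Its mean $\overline Z$ lies between $Z(\gamma)$ and $2Z(\gamma)$. By the Chernoff bound, $|\widehat Z(\gamma)-\overline Z|\le(\overline Z+N)/2$ except with probability at most $2^{-\ell}$. This inequality implies

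$$\frac{Z(\gamma)-N}{2}\ \le\ \widehat Z(\gamma)\ \le\ 3Z(\gamma)+\frac N2 . \tag{5}$$

An estimate counts as correct if it satisfies (5). Each estimate takes expected time $O^*(N)$.

**Input:** The matrix $W$ and a rational $\beta\ge0$.

**Output:** A set $L$ of states.

**Method:**

1. Compute $J^*$ by Algorithm 3.

2. Let $\Gamma$ consist of $\beta$ and all grid values below $\beta$. Estimate $Z(\gamma)$ for every $\gamma\in\Gamma$. Let $\alpha$ be the largest member of $\Gamma$ with $\widehat Z(\alpha)\ge N$. If there is none, return the empty set.

3. Run Algorithm 2 with parameters $\alpha$, $\theta=J^*$ and $q=\lceil2^n/\widehat Z(\alpha)\rceil$.

4. Keep each state $x$ so obtained with probability $\min\{1,\,2^{-\lceil(\beta-\alpha)s(x)\rceil}\}$, and return the states kept.

**Proposition 9:** Under supervision, Algorithm 4 runs in expected time $O^*(N+Z(\beta))$, and $\Pr[x\in L]\asymp2^{-\beta s(x)}$ for every $x$.

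*Proof.* Condition on the estimates, all of which satisfy (5). The least member $\gamma$ of $\Gamma$ is at most $\beta_0$. Thus $Z(\gamma)\ge2^{n-1}\ge3N$ and $\widehat Z(\gamma)\ge N$, so $\alpha$ exists. From $\widehat Z(\alpha)\ge N$ and (5) we get

$$Z(\alpha)/3\le\widehat Z(\alpha)\le6Z(\alpha),\qquad Z(\alpha)\ge N/6 .$$

Proposition 7 therefore applies to Step 3. That step produces $x$ with probability $\asymp2^{-\alpha s(x)}$, and after Step 4 the probability is $\asymp2^{-\beta s(x)}$. The total expected time is $O^*(N+Z(\alpha))$.

If $\alpha=\beta$ we are done. Otherwise $\alpha=\beta_j$ for some $j$. The next member $\gamma$ of $\Gamma$ has $\widehat Z(\gamma)<N$, so $Z(\gamma)<3N$ by (5). There are two cases.

- If $j<h$, then $\gamma\le\beta_{j+1}$, and Proposition 6(b) gives $Z(\alpha)\le2Z(\gamma)$.
- If $j=h$, then Proposition 6(d) gives $Z(\alpha)\le Z(\gamma)+1\le2Z(\gamma)$.

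In both cases $Z(\alpha)<6N$, which proves the time bound. ∎

**Proposition 10:** Define $c_0=2$ and $c_{k+1}=\sqrt{1+c_k}$. For every fixed $k$ there is a global solver with worst-case running time $O^*(c_k^{\,n})$.

*Proof.* By Propositions 8 and 9, and the error bound for (5), each $c_k$ is attainable by induction. The number of levels is fixed, so all parameter lengths and hidden factors remain polynomial.

Let $\lambda\ge n$ be the input length. A supervised call of MIN starts at most $2^n\,\mathrm{poly}(\lambda,\ell)$ fallible steps, itself included. By Property 3, the probability that any of them is corrected is at most $2^{n-\ell}\,\mathrm{poly}(\lambda,\ell)$. This is at most $1/2$ when $\ell$ is a sufficiently large constant multiple of $\lambda$.

If no correction occurs, the real execution is the supervised one and returns a global minimum. The cutoffs in Algorithm 3 enforce the time bound in every execution. ∎

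## 7. Complexity Results

We can now prove the main result.

**Proposition 11:** There is a randomized algorithm which, for every symmetric network on $n$ nodes with integer weights, always returns a local minimum and runs in expected time

$$O^*(1.342^n).$$

It uses space $O^*(1.274^n)$. The same bounds hold for finding a final state of any polynomial time improvement rule.

*Proof.* Successive square roots give $c_1<1.7321$, $c_2<1.653$, $c_3<1.6289$ and $c_4<1.6214$. By Proposition 10 we may apply Proposition 5 with $c=1.6214$. The time bound follows from

$$2c=3.2428<3.2434<1.342^4 .$$

Algorithm 1 need only remember the best recorded state. Apart from polynomial storage, it therefore uses the space of one call of the solver on $n/2$ nodes. This is $O^*(c^{n/2})$, and $\sqrt c<1.274$. ∎

The numbers $c_k$ decrease to $(1+\sqrt5)/2$. Hence $1.342$ may be replaced by any constant greater than $(1+\sqrt5)^{1/4}=1.3412\ldots$

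The result also covers nodes with integer thresholds, that is, costs of the form $J(x)+b^Tx$. Pairing preserves this form, and Propositions 1 to 4 use nothing else about the cost. To minimize such a cost with our solver, add one node $0$ and minimize $2J(x)+2x_0\,b^Tx$. Reversing all signs leaves this expression unchanged, so a minimum can be taken with $x_0=+1$.

The saving can also be spent on a much stronger form of stability, while still staying below $2^{n/2}$.

**Proposition 12:** For every symmetric network with integer weights, one can find, without error and in expected time $O^*(1.41^n)$, a state whose cost cannot be lowered by flipping any set of at most $n/50$ nodes.

*Proof.* By the entropy bound on binomial sums, there are at most $D=1.1031^n$ such sets. Use the improvement rule that examines all of them. Proposition 4 does not depend on the running time of the rule. With $c=1.6214$, Algorithm 1 therefore takes expected time

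$$O^*\big(t\,c^{n/2}+D+D\,2^{n/2}/t\big).$$

For $t=\lceil\sqrt D\,(2/c)^{n/4}\rceil$ this is $O^*(\sqrt D\cdot1.342^n)$, and $\sqrt{1.1031}\cdot1.342<1.41$. ∎

## 8. Summary

We have shown that stable states of symmetric networks with arbitrary integer weights can be found exponentially faster than local minima of a black-box function on the cube. The reason is the inequality $r^2\le np$ of Proposition 1. It implies that wherever random pairing samples the low-energy states poorly, random jumps move through them quickly.

Several problems remain open.

1. Can stable states of all symmetric networks be found in time $2^{o(n)}$, as asked in [BK]?

2. Can a deterministic algorithm go below $2^{n/2}$?

3. If the states examined by the solver behaved like independent samples, a solver running in time $2^{\tau n}$ would give the exponent $\tau/(1+\tau)$. Proposition 5 gives $(1+\tau)/4$. Can the smaller exponent be achieved?
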